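# Continuity Conditions for Piecewise Quadratic Functions on Linear Sections of Simplicial Conic Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuity of a piecewise quadratic (PWQ) Lyapunov function can be imposed by equality constraints or built into a parametrisation. The two methods are known to be equivalent when switching depends on the position of an output $Cx\in\mathbb R^m$ in a simplicial conic partition and $C$ has full row rank. In this note, we replace the rank condition by a transversality condition that allows arbitrarily many outputs and non-simplicial regions. We give an exact formula for the number of independent functions that the parametrisation misses, and hence a necessary and sufficient condition for equivalence. For partitions of $\mathbb R^m$ with convex stars and generic $C$, this number is zero in rank four or more, and $\binom{m-3}{2}$ in rank three. We also show that missing functions cause real conservatism in stability analysis.

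## I. Introduction

Many systems with unilateral constraints, switching controllers or rectified linear units are *conewise linear*, that is,
$$\dot x=A_ix\quad\text{if }Cx\in\mathcal S_i. \tag{1}$$
Here $x\in\mathbb R^n$, $C\in\mathbb R^{m\times n}$, and finitely many polyhedral cones $\mathcal S_i$ partition a set $\mathcal Z\subseteq\mathbb R^m$. Stability of (1) is commonly studied with PWQ functions
$$V(x)=V_i(x)=x^\top P_ix\quad\text{if }Cx\in\mathcal S_i, \tag{2}$$
for which positivity and decrease lead to linear matrix inequalities.

The function (2) must also be continuous. One can impose linear equalities on the $P_i$, which a numerical solver meets only approximately. Alternatively, following Johansson and Rantzer [2], one writes $P_i=F_i^\top\Phi F_i$, with fixed *continuity matrices* $F_i$ and a free symmetric matrix $\Phi$. Erlandsen, Meijer, Heemels and van den Eijnden [1, Theorem 1] proved that both methods give the same functions if the cones are simplicial, meet in common faces, and $C$ has full row rank.

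This rank condition excludes systems with more switching signals than states, and it is easily lost when several switching elements act on one state. The regions in the state space are then linear sections of simplicial cones, and need not be simplicial. They can be subdivided, but at a cost. For instance, $m\ge n$ generic switching hyperplanes create $2\binom m{n-1}$ extremal rays, each requiring a row of $\Phi$. The matrices $F_i$ of [1] still make sense without subdivision and have only $2m$ rows. Lyapunov functions of this compact type are used for saturated and complementarity systems [3], [4], so it is natural to ask what they miss.

Theorem 1 answers this question exactly under a transversality assumption, and contains [1, Theorem 1] as a special case. It also introduces a larger parametrisation, still free of equality constraints, which misses nothing for generic interconnections of rank at least four. Three corollaries make the criterion explicit, one of them for switching hyperplanes in arbitrary position. Theorem 2 shows that a failure of equivalence matters for stability analysis.

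The closest work besides [1] concerns splines. Billera [5] proved that tent functions generate all continuous piecewise polynomials on a simplicial complex. Corollary 2 extends this, for partitions with convex stars, to generic sections. Checa et al. [6] use Koszul homology to compute dimensions of spline spaces on arrangements of planes in $\mathbb R^3$, including the space in our Example 1. Our results concern the parametrisation itself, for general simplicial partitions in any dimension. The homological approach to splines is due to Billera [7], and its poset form to Yuzvinsky [8]. Topological correction terms for linear sections of face rings appear in Schenzel's work [9].

Section II fixes the setting, and Section III gives two lemmas. The results are stated in Section IV and proved in Section V. Sections VI and VII contain examples and conclusions.

## II. Preliminaries

### A. Notation

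We write $\mathbb S^n$ for the symmetric $n\times n$ matrices. The columns of $C_\perp$ form a basis of $\ker C$. Put $d=\operatorname{rank}C$ and $\mathcal K=\ker C^\top$, so that $\dim\mathcal K=m-d$. A *form* is a homogeneous polynomial. Homology $\mathrm H_j$ and cohomology $\mathrm H^j$ have real coefficients; see [10] for their standard properties.

### B. Cones and partitions

Each $\mathcal S_i$ is *simplicial*: $\mathcal S_i=R_i\mathbb R^m_{\ge0}$ with $R_i$ nonsingular. As in [1], we assume the following throughout.

**Assumption 1.** Any two cones $\mathcal S_i$ meet in a common face.

Let $r_1,\dots,r_r$ generate the distinct extremal rays, and write $R_i=[r_1\ \cdots\ r_r]E_i$ with a selection matrix $E_i$. The *tent functions* $\lambda_1,\dots,\lambda_r$ are the entries of $E_iR_i^{-1}z$ for $z\in\mathcal S_i$. They are well defined and continuous on $\mathcal Z$, and $z=\sum_p\lambda_p(z)r_p$. The set $\{\lambda_p>0\}$ is the *star* of $r_p$. It is star-shaped about $r_p$.

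Let $\mathcal D=\{x\mid Cx\in\mathcal Z\}$. The *regions* are those sets $\mathcal D_i=\{x\mid Cx\in\mathcal S_i\}$ that have nonempty interior. From now on, $i$ and $j$ run over regions when they index matrices. Put $s=r+n-d$, and define
$$f(x)=\begin{bmatrix}\lambda(Cx)\\ C_\perp^\top x\end{bmatrix}\in\mathbb R^s,\qquad F_i=\begin{bmatrix}E_iR_i^{-1}C\\ C_\perp^\top\end{bmatrix},$$
so that $f(x)=F_ix$ on $\mathcal D_i$. The entries of $f$ span a space containing all linear forms. The other lower blocks of $F_i$ permitted in [1] give the same span.

For $p\le r$, let $U_p=\{x\in\mathcal D\mid f_p(x)>0\}$. For $r<p\le s$, let $U_p=\mathcal D$ and $r_p=0$.

Group the points $x\in\mathcal D$ according to the set $\mathcal I=\{p\mid x\in U_p\}$. The classes are called *strata*. Each stratum $\sigma$ is the preimage of the relative interior of a face, and is therefore a relatively open convex cone. We write $\tau\le\sigma$ if $\mathcal I(\tau)\subseteq\mathcal I(\sigma)$, or equivalently, if $\tau$ lies in the closure of $\sigma$. The *excess* of $\sigma$ is
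$$e(\sigma)=m-\dim\big(\operatorname{im}C+\operatorname{span}\{r_p\mid p\in\mathcal I(\sigma)\}\big). \tag{3}$$
A stratum is *regular* if $e(\sigma)=0$, that is, if $\operatorname{im}C$ is transversal to the corresponding face. The union $X$ of the regular strata is open in $\mathcal D$. Put
$$X_p=X\cap U_p,\qquad X_{pq}=X_p\cap X_q.$$

**Assumption 2.** Either $C$ has full row rank, or $\mathcal D$ is convex with nonempty interior and all strata of codimension at most two in $\operatorname{int}\mathcal D$ are regular.

Under this assumption, the regions cover $\mathcal D$ and have disjoint interiors.

We call $C$ *generic* if every stratum other than $\ker C$ is regular. This holds on an open dense set of matrices of any given rank, because a subspace in general position is either transversal to the span of a face or meets it only at zero. If $\mathcal Z=\mathbb R^m$, every generic $C$ of rank at least three satisfies Assumption 2.

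### C. Diagrams

A *diagram* $\mathsf G$ assigns a vector space $\mathsf G(\sigma)$ to each regular stratum, together with compatible linear maps $\mathsf G(\sigma)\to\mathsf G(\tau)$ for $\tau\le\sigma$. Its cohomology $\mathrm H^j(\mathsf G)$ is that of the complex with terms
$$\prod_{\sigma_0>\dots>\sigma_j}\mathsf G(\sigma_j)$$
and the usual alternating differential. Thus $\mathrm H^0(\mathsf G)$ consists of the compatible families, and a short exact sequence of diagrams gives a long exact sequence in cohomology.

Let $U$ be a union of strata that is open in $X$. Let $\mathbb R_U$ be the diagram equal to $\mathbb R$ on the strata in $U$, with identity maps, and zero elsewhere. Let $\mathbb R_{X,U}$ be the kernel of $\mathbb R_X\to\mathbb R_U$. Then, naturally in $U$,
$$\mathrm H^j(\mathbb R_U)=\mathrm H^j(U),\qquad \mathrm H^j(\mathbb R_{X,U})=\mathrm H^j(X,U). \tag{4}$$
Indeed, the left-hand sides are simplicial cohomology groups of order complexes. By McCord's theorems [11], a space has the weak homotopy type of the order complex of a finite poset if it maps to that poset with open contractible preimages of all principal upper sets. Here the preimage $\bigcup_{\tau\ge\sigma}\tau$ is open and star-shaped about any point of $\sigma$.

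## III. Technical Lemmas

Let $\bar R=[r_1\ \cdots\ r_s]$, and define
$$L=\{y\in\mathbb R^s\mid \bar Ry\in\operatorname{im}C\},\qquad Y_\sigma=\{y\in\mathbb R^s\mid y_p=0\text{ for }p\notin\mathcal I(\sigma)\}.$$
The restriction of $f$ to $\sigma$ extends to a linear isomorphism from $\operatorname{span}\sigma$ onto $L\cap Y_\sigma$. Its inverse is found by solving $Cx=\bar Ry$ and $C_\perp^\top x=(y_p)_{p>r}$.

We use the following diagrams, whose maps are restrictions or inclusions:

- $\mathsf G^k(\sigma)$ and $\mathsf Q^k(\sigma)$ are the spaces of forms of degree $k$ on $Y_\sigma$ and on $L\cap Y_\sigma$, respectively.
- $\mathsf M(\sigma)$ consists of the $M\in\mathbb R^{m\times s}$ with $C^\top M=0$ whose columns with index in $\mathcal I(\sigma)$ vanish.
- $\mathsf B(\sigma)$ consists of the $\Phi\in\mathbb S^s$ with $\Phi_{pq}=0$ for all $p,q\in\mathcal I(\sigma)$.
- $\mathsf N(\sigma)$ consists of the quadratic forms on $L$ that vanish on $L\cap Y_\sigma$.

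The first lemma includes a structured version, with a unique multiplier, of the projection result [1, Corollary 1].

**Lemma 1.** *The sequence of diagrams*
$$0\to\mathsf M\to\mathsf B\to\mathsf N\to0, \tag{5}$$
*with maps $M\mapsto\bar R^\top M+M^\top\bar R$ and $\Phi\mapsto y^\top\Phi y|_L$, is exact. For every $k\ge1$, there is also an exact sequence*
$$0\to\Lambda^k\mathcal K\otimes\mathsf G^0\to\dots\to\mathcal K\otimes\mathsf G^{k-1}\to\mathsf G^k\to\mathsf Q^k\to0, \tag{6}$$
*in which $\mathsf G^k\to\mathsf Q^k$ is restriction.*

*Proof.* Let $\{\nu_a\}$ be a basis of $\mathcal K$, and put $\theta_a(y)=\nu_a^\top\bar Ry$. The common zero set of the $\theta_a$ is $L$.

Fix a regular stratum $\sigma$. Suppose that $\nu\in\mathcal K$ and that $\nu^\top\bar Ry$ vanishes on $Y_\sigma$. Then $\nu$ is orthogonal to the subspace in (3), so $\nu=0$. Hence the forms $\theta_a$ and $y_p$, $p\notin\mathcal I(\sigma)$, are linearly independent. Complete them to a coordinate system by forms $w_b$.

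As a space of quadratic forms, $\mathsf B(\sigma)$ has the basis
$$\theta_ay_p,\qquad y_py_q\ (p\le q),\qquad w_by_p,\qquad\text{where }p,q\notin\mathcal I(\sigma).$$
The elements of the last two types restrict to a basis of $\mathsf N(\sigma)$. Those of the first type vanish on $L$, and are the images of the basis $\frac12\nu_ae_p^\top$ of $\mathsf M(\sigma)$, where $e_p$ is the $p$th unit vector. This proves (5).

The Koszul complex of independent linear forms resolves the polynomial ring of their zero set [12, Ch. 17]. Apply this to the $\theta_a$ on $Y_\sigma$ and take the part of degree $k$. The maps commute with restriction, which gives (6). ∎

The second lemma shows that the irregular strata can be discarded.

**Lemma 2.** *Under Assumption 2, the following statements hold.*

- **(L2.1)** *For $U$ open in $\mathcal D$ and $j=0,1$, the map $\mathrm H^j(U)\to\mathrm H^j(U\cap X)$ is bijective. In particular, $\mathrm H^0(X)=\mathbb R$ and $\mathrm H^1(X)=0$.*
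- **(L2.2)** *$\mathrm H_2(X)$ is spanned by small spheres $S_\sigma$ linking the irregular strata $\sigma\subseteq\operatorname{int}\mathcal D$ of codimension three.*
- **(L2.3)** *$\mathrm H^0(\mathsf Q^k)$ is the space of continuous functions on $\mathcal D$ that are forms of degree $k$ on every region.*

*Proof.* The cone $\mathcal D$ is contractible. If $C$ has full row rank, then $X=\mathcal D$ and all statements are immediate.

Otherwise, $\mathcal D$ is convex. Its relatively open subsets are manifolds with boundary, so they may be replaced by their interiors without changing homology. In the interior, the irregular set has codimension at least three. By general position, chains of dimension at most two can be moved off this set, keeping fixed a boundary that already avoids it. This gives (L2.1).

A two-cycle in $X\cap\operatorname{int}\mathcal D$ bounds a three-chain in $\operatorname{int}\mathcal D$. This chain can be made to meet the irregular set transversally, in finitely many points of strata of codimension three. Removing small balls around these points gives (L2.2).

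For (L2.3), a continuous piecewise form clearly defines a compatible family and is determined by it. Conversely, a compatible family gives a form $V_i$ for each region, with $V_i=V_j$ on $\mathcal D_i\cap\mathcal D_j$ whenever this set has dimension $n-1$. Now let $x\in\mathcal D_i\cap\mathcal D_j$ be arbitrary, and take a ball about $x$ that meets only regions containing $x$. In this ball, join $\operatorname{int}\mathcal D_i$ to $\operatorname{int}\mathcal D_j$ by a segment avoiding all strata of codimension at least two. The segment lies in $\operatorname{int}\mathcal D$. Consecutive regions along it have an intersection of dimension $n-1$, which contains $x$. Hence $V_i(x)=V_j(x)$. ∎

## IV. Continuity Conditions

Choose matrices $Z_{ij}$ and $H_{ij}$ with
$$\operatorname{im}Z_{ij}=\ker H_{ij}=\operatorname{span}(\mathcal D_i\cap\mathcal D_j).$$
For $k=1,2$, define the linear map
$$\partial^k:\bigoplus_{p}\mathcal K\otimes\mathrm H^k(X,X_p)\to\bigoplus_{p\le q}\mathrm H^k(X,X_{pq}),\qquad(\partial^k\omega)_{pq}=r_p^\top\omega_q+r_q^\top\omega_p. \tag{7}$$
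Here $\omega_p$ is a class with values in $\mathcal K\subseteq\mathbb R^m$, and both terms are restricted to the pair $(X,X_{pq})$. Put
$$\gamma_1=\dim\operatorname{coker}\partial^1,\qquad\gamma_2=\dim\ker\partial^2.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. For matrices $P_i\in\mathbb S^n$, consider the following statements, each required for all $i,j$.*

- **(T1.1)** *$x^\top(P_i-P_j)x=0$ on $\mathcal D_i\cap\mathcal D_j$, that is, $V$ is continuous.*
- **(T1.2)** *$x^\top(P_i-P_j)x=0$ on $\operatorname{im}Z_{ij}$.*
- **(T1.3)** *$Z_{ij}^\top(P_i-P_j)Z_{ij}=0$.*
- **(T1.4)** *$P_i-P_j+H_{ij}^\top\Gamma_{ij}+\Gamma_{ij}^\top H_{ij}=0$ for some $\Gamma_{ij}$.*
- **(T1.5)** *There are locally constant functions $\phi_{pq}=\phi_{qp}$ on $U_p\cap U_q$ such that $P_i=F_i^\top\Phi_iF_i$. Here $(\Phi_i)_{pq}$ is the value of $\phi_{pq}$ on the convex set $\mathcal D_i\cap U_p\cap U_q$, or zero if that set is empty.*
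- **(T1.6)** *$P_i=F_i^\top\Phi F_i$ for a single $\Phi\in\mathbb S^s$.*

*Statements (T1.1)–(T1.4) are equivalent. Let $\mathcal Q$, $\mathcal Q_{\rm loc}$ and $\mathcal Q_\Phi$ be the spaces of functions given by (T1.1), (T1.5) and (T1.6). Then $\mathcal Q_\Phi\subseteq\mathcal Q_{\rm loc}\subseteq\mathcal Q$, and*
$$\mathcal Q_{\rm loc}/\mathcal Q_\Phi\cong\operatorname{coker}\partial^1,\qquad\mathcal Q/\mathcal Q_{\rm loc}\cong\ker\partial^2. \tag{8}$$
*Hence $\dim\mathcal Q-\dim\mathcal Q_\Phi=\gamma_1+\gamma_2$, and all six statements are equivalent if and only if $\gamma_1=\gamma_2=0$.*

*Moreover, let $\tilde F_i$ be any matrices with $\tilde F_ix=\tilde F_jx$ on $\mathcal D_i\cap\mathcal D_j$. The functions given by $P_i=\tilde F_i^\top\Phi\tilde F_i$ lie in $\mathcal Q_{\rm loc}$. They lie in $\mathcal Q_\Phi$ if every $U_p$ is connected or empty.*

In many cases, the two numbers can be evaluated directly.

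**Corollary 1.** *In Theorem 1, suppose that every $U_p$ is connected or empty and has $\mathrm H^1(U_p)=0$. Let $b_{pq}$ be the number of connected components of $U_p\cap U_q$. Then*
$$\gamma_1=\sum_{p<q}\max(b_{pq}-1,0),\qquad\gamma_2\le\sum_\sigma\binom{e(\sigma)}2, \tag{9}$$
*where $\sigma$ runs over the strata of codimension three in $\operatorname{int}\mathcal D$. In particular, (T1.1)–(T1.5) are equivalent for generic $C$ with $d\ge4$.*

*If $\mathcal D=\mathbb R^n$ and $C$ is generic with $d=3$, then*
$$\gamma_2=\dim\{\Omega=-\Omega^\top\in\mathbb R^{m\times m}\mid\Omega C=0,\ \ r_p^\top\Omega r_q=0\text{ whenever }X_p\cup X_q=X\}. \tag{10}$$

Partitions with convex stars include the orthants, and the *sorting partition* of $\mathbb R^m$ by the order of $z_0=0,z_1,\dots,z_m$. The stars of the latter are the sets on which every $z_a$ in a given group exceeds every $z_b$ outside it. Products of partitions with convex stars again have convex stars.

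**Corollary 2.** *Let $\mathcal Z=\mathbb R^m$, let all stars be convex, and let $C$ be generic with $d\ge3$.*

- **(C2.1)** *If $d\ge4$, all six statements are equivalent. If $d=3$, then $\dim\mathcal Q-\dim\mathcal Q_\Phi=\binom{m-3}2$.*
- **(C2.2)** *Let $d=n$ and $k\ge1$. In the space of continuous piecewise forms of degree $k$, the forms of degree $k$ in $f_1,\dots,f_s$ have codimension $\binom{m-n}{n-1}$ if $k=n-1$, and zero otherwise.*

*Conversely, suppose that a simplicial partition of $\mathbb R^m$ has a nonconvex star, and let $n\ge\max(m,4)$. Then its product with the sorting partition of $\mathbb R^n$ has $\mathcal Q\ne\mathcal Q_\Phi$ for a nonempty open set of matrices $C\in\mathbb R^{(m+n)\times n}$.*

For orthants, the regions are cut out by the hyperplanes $\ell_a(x)=0$, where $\ell_a(x)=(Cx)_a$. The space $\mathcal Q_\Phi$ consists of the quadratic forms in $x$ and the $|\ell_a(x)|$. In this case Assumption 2 can be removed. Zero rows, and rows parallel to earlier ones, affect neither $\mathcal Q$ nor $\mathcal Q_\Phi$ and may be deleted.

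**Corollary 3.** *Let the $\mathcal S_i$ be all orthants of $\mathbb R^m$, let $n\ge3$, and let $C$ be any matrix with nonzero, pairwise nonparallel rows. Then $\mathcal Q=\mathcal Q_\Phi$ if and only if any three rows are linearly independent and any five rows have rank at least four.*

The last result turns missing functions into conservatism. It needs neither Assumption 1 nor Assumption 2.

**Theorem 2.** *Let $n\ge4$ be even, and let finitely many polyhedral cones $\mathcal D_i$ with nonempty, disjoint interiors cover $\mathbb R^n$. Let $\mathcal W$ be a proper subspace of the space $\mathcal Q$ of continuous PWQ functions, containing all quadratic forms. Then there are matrices $A_i$, a function $V\in\mathcal Q$ and $\eta>0$ such that:*

- **(T2.1)** *$P_i\succ0$ and $A_i^\top P_i+P_iA_i=-2\eta P_i$. Every Filippov solution of $\dot x=A_ix$, $x\in\mathcal D_i$, satisfies $V(x(t))=e^{-2\eta t}V(x(0))$.*
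- **(T2.2)** *No nonzero $W\in\mathcal W$ satisfies $\nabla W_i(x)^\top A_ix\le0$ for all $i$ and all $x\in\mathcal D_i$.*

Some comments precede the proofs.

1. If $C$ has full row rank, then $\mathcal K=0$, $X=\mathcal D$, and each $X_{pq}$ is empty or star-shaped. Thus $\gamma_1=\gamma_2=0$, which recovers [1, Theorem 1]. The equivalence of (T1.1)–(T1.4) is elementary. The main new assertion is (8).

2. In [1], the equalities are imposed for all $x$ with $Cx\in\operatorname{span}(\mathcal S_i\cap\mathcal S_j)$. Without full row rank, this subspace can exceed $\operatorname{im}Z_{ij}$, but $F_ix=F_jx$ still holds on it. Those equalities therefore lie between (T1.6) and (T1.1), and join the equivalence when $\gamma_1=\gamma_2=0$.

3. By an *interconnection* we mean a product of simplicial partitions of spaces $\mathbb R^{m_a}$, with $C$ obtained by stacking blocks $C_a$ of full row rank. Every $U_p$ is then star-shaped, so Corollary 1 applies. For generic $C$ with $d\ge4$, one parameter per component of each $U_p\cap U_q$ gives all continuous PWQ functions.

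4. Piecewise affine systems lead, after adding a homogenising coordinate, to a half-space $\mathcal D$. Then $\ker C$ lies in its boundary, so the bound on $\gamma_2$ in (9) is zero for generic $C$ of any rank.

5. When $\mathcal D=\mathbb R^n$ and $\gamma_1+\gamma_2>0$, Theorem 2 can be applied with $\mathcal W=\mathcal Q_\Phi$. For odd $n$, we first append one state and replace $C$ by $[C\ \ 0]$. A missing function stays missing, as is seen by setting the new state to zero.

## V. Proofs

### A. Proof of Theorem 1

**(T1.1) ⇔ (T1.2) ⇔ (T1.3) ⇔ (T1.4).** A convex cone has nonempty interior in its span, so a polynomial vanishing on the cone vanishes on the span. This gives the first equivalence, and symmetry of $P_i-P_j$ gives the second. The third is [1, Corollary 1]: for symmetric $Q$, the form $x^\top Qx$ vanishes on $\ker H$ if and only if $Q+H^\top\Gamma+\Gamma^\top H=0$ for some $\Gamma$.

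**(T1.6) ⇒ (T1.5) ⇒ (T1.1).** The product $f_pf_q$ vanishes outside $U_p\cap U_q$. Thus (T1.5) says that
$$V(x)=\sum_{p,q:\ x\in U_p\cap U_q}\phi_{pq}(x)f_p(x)f_q(x). \tag{11}$$
This value does not depend on the region containing $x$. Constant functions $\phi_{pq}$ give (T1.6).

**The isomorphisms (8).** Reading matrices column by column or entry by entry gives
$$\mathsf M=\bigoplus_p\mathcal K\otimes\mathbb R_{X,X_p},\qquad\mathsf B=\bigoplus_{p\le q}\mathbb R_{X,X_{pq}},\qquad\mathsf G^2=\bigoplus_{p\le q}\mathbb R_{X_{pq}}.$$
By (4), the map $\mathrm H^k(\mathsf M)\to\mathrm H^k(\mathsf B)$ induced by (5) is $\partial^k$.

Let $\operatorname{Quad}(L)$ be the space of quadratic forms on $L$. Restriction to $L$ gives a commutative diagram with exact rows and constant middle terms:
$$\begin{array}{ccccccccc}0&\to&\mathsf B&\to&\mathbb S^s&\to&\mathsf G^2&\to&0\\ &&\downarrow&&\downarrow&&\downarrow\\ 0&\to&\mathsf N&\to&\operatorname{Quad}(L)&\to&\mathsf Q^2&\to&0.\end{array}$$
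By Lemma 2, we have $\mathrm H^0(X)=\mathbb R$, $\mathrm H^1(X)=0$ and $\mathrm H^0(\mathsf Q^2)=\mathcal Q$. Passing to cohomology therefore yields the commutative diagram with exact rows
$$\begin{array}{ccccccc}\mathbb S^s&\to&\mathrm H^0(\mathsf G^2)&\to&\mathrm H^1(\mathsf B)&\to&0\\ \downarrow&&\downarrow&&\downarrow\\ \operatorname{Quad}(L)&\to&\mathcal Q&\to&\mathrm H^1(\mathsf N)&\to&0.\end{array}$$
The left vertical map is onto, so the image of $\operatorname{Quad}(L)$ in $\mathcal Q$ is $\mathcal Q_\Phi$. Hence $\mathcal Q/\mathcal Q_\Phi\cong\mathrm H^1(\mathsf N)$.

By (4) and (L2.1), an element of $\mathrm H^0(\mathsf G^2)$ is a family of locally constant functions on the sets $U_p\cap U_q$. Its image in $\mathcal Q$ is (11). Consequently, $\mathcal Q_{\rm loc}/\mathcal Q_\Phi$ corresponds to the image of $\mathrm H^1(\mathsf B)$ in $\mathrm H^1(\mathsf N)$. The long exact sequence of (5) contains
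$$\mathrm H^1(\mathsf M)\xrightarrow{\partial^1}\mathrm H^1(\mathsf B)\to\mathrm H^1(\mathsf N)\to\mathrm H^2(\mathsf M)\xrightarrow{\partial^2}\mathrm H^2(\mathsf B).$$
It identifies that image with $\operatorname{coker}\partial^1$, and the quotient by it with $\ker\partial^2$. This proves (8).

**Other continuity matrices.** For $k=1$, sequence (6) reads
$$0\to\mathcal K\otimes\mathbb R_X\to\bigoplus_p\mathbb R_{X_p}\to\mathsf Q^1\to0.$$
Since $\mathrm H^1(X)=0$, every continuous function that is linear on each region equals $\sum_p\phi_pf_p$, with $\phi_p$ locally constant on $U_p$. This applies to the entries of $\tilde F_ix$. Products of two such functions have the form (11), with constant coefficients if each $U_p$ is connected or empty. ∎

### B. Proof of Corollary 1

By (L2.1) and the exact sequence of a pair,
$$\mathrm H^1(X,X_p)=0,\qquad\dim\mathrm H^1(X,X_{pq})=\max(b_{pq}-1,0).$$
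This gives $\gamma_1$. The same sequence shows that $\mathrm H^2(X,X_p)\to\mathrm H^2(X)$ is injective. The remaining claims are trivial if $\mathcal K=0$, so assume $\mathcal K\neq0$.

Let $\omega\in\ker\partial^2$, and let $S_\sigma$ be a sphere from (L2.2). The values $\nu_p=\omega_p(S_\sigma)\in\mathcal K$ satisfy
$$r_p^\top\nu_q+r_q^\top\nu_p=0\quad\text{for all }p,q.$$
The $r_q$ span $\mathbb R^m$, so every linear relation among the $r_p$ also holds among the $\nu_p$. Thus $\nu_p=\Omega_\sigma r_p$ for a unique matrix $\Omega_\sigma$. This matrix is skew-symmetric with image in $\mathcal K$, whence $\Omega_\sigma C=0$.

For $p\in\mathcal I(\sigma)$, the sphere lies in $X_p$, so $\Omega_\sigma r_p=0$. Therefore $\Omega_\sigma$ vanishes on the subspace in (3), and belongs to a space of dimension $\binom{e(\sigma)}2$. By (L2.2) and the injectivity above, the matrices $\Omega_\sigma$ determine $\omega$. This proves (9).

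In the setting of (10), $X=\mathbb R^n\setminus\ker C$ is homotopy equivalent to a two-sphere, and there is a single matrix $\Omega$. If $X_p\cup X_q=X$, the relative Mayer–Vietoris sequence shows that
$$\mathrm H^2(X,X_p)\oplus\mathrm H^2(X,X_q)\to\mathrm H^2(X,X_{pq})$$
is injective. Both terms in (7) then vanish, so $r_p^\top\Omega r_q=0$.

Conversely, let $\Omega$ belong to the space in (10), and let $u$ generate $\mathrm H^2(X)$. A proper open union of strata $U\subset X$ is homotopy equivalent to a proper open subset of the sphere. Hence $\mathrm H^2(U)=0$, and $u$ lifts to $\mathrm H^2(X,U)$. For $X_p\ne X$, let $u_p$ be the unique lift to $\mathrm H^2(X,X_p)$, and put $\omega_p=\Omega r_p\otimes u_p$. For $X_p=X$, the conditions in (10) give $\Omega r_p=0$, and we put $\omega_p=0$.

If $X_p\cup X_q\ne X$, then $u_p$ and $u_q$ come from one class in $\mathrm H^2(X,X_p\cup X_q)$. So $(\partial^2\omega)_{pq}=0$ by skew-symmetry. If $X_p\cup X_q=X$, both terms of $(\partial^2\omega)_{pq}$ vanish by the choice of $\Omega$. This proves (10). ∎

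### C. Proof of Corollary 2

**(C2.1).** All $U_p$ and their intersections are convex. Corollary 1 gives $\gamma_1=0$, and also $\gamma_2=0$ for $d\ge4$.

Let $d=3$. Each star is an open convex cone avoiding zero, so it lies in a half-space $\{a_p^\top z>0\}$. For $p,q\le r$, there is an $x\notin\ker C$ with $a_p^\top Cx=a_q^\top Cx=0$. Hence $X_p\cup X_q\ne X$. Since $r_p=0$ for $p>r$, the only condition left in (10) is $\Omega C=0$. Thus $\gamma_2=\binom{m-3}2$.

**(C2.2).** Decomposing into monomials gives
$$\mathsf G^j=\bigoplus_{p_1\le\dots\le p_j}\mathbb R_{X_{p_1}\cap\dots\cap X_{p_j}}.$$
For $j\ge1$, these intersections are convex or empty. So $\mathsf G^j$ has no cohomology in positive degree, and $\mathrm H^0(\mathsf G^j)$ is spanned by monomials.

Let $\mathsf Z_j$ be the image of $\Lambda^j\mathcal K\otimes\mathsf G^{k-j}$ in (6), so that $\mathsf Z_0=\mathsf Q^k$. The short exact sequences
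$$0\to\mathsf Z_{j+1}\to\Lambda^j\mathcal K\otimes\mathsf G^{k-j}\to\mathsf Z_j\to0,\qquad 0\le j<k,$$
give
$$\operatorname{coker}\big(\mathrm H^0(\mathsf G^k)\to\mathrm H^0(\mathsf Q^k)\big)\cong\mathrm H^1(\mathsf Z_1)\cong\dots\cong\mathrm H^k(\mathsf Z_k)=\Lambda^k\mathcal K\otimes\mathrm H^k(X).$$
If $m=n$, then $\mathcal K=0$. Otherwise $X=\mathbb R^n\setminus\{0\}$. In both cases the claim follows from (L2.3).

**The converse.** The star of $r_p$ is the strict epigraph, in the direction $r_p$, of a continuous piecewise linear function. If this function is not convex, it is strictly concave across some common facet of two pieces. So there is an open ball $\mathcal B$ in which the star coincides with $\{h_1>0\}\cup\{h_2>0\}$, where $h_1,h_2$ are independent linear forms vanishing at the centre.

Stack $C$ from $C_1\in\mathbb R^{m\times n}$ of full row rank and a nonsingular $C_2$. Require the columns of $C_1C_2^{-1}$ to lie in $\mathcal B\cap\{h_1+h_2<0\}$, with $h_1>0$ on the first and $h_2>0$ on the second. These conditions define a nonempty open set, which contains a nonempty open set of generic matrices.

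The open positive orthant is a star of the sorting partition, say with index $q$. On $U_q=\{C_2x>0\}$, the set $U_p$ is the union of the disjoint nonempty open sets where $h_1(C_1x)>0$ and where $h_2(C_1x)>0$. Thus $b_{pq}\ge2$. Corollary 1 applies to this interconnection and gives $\gamma_1>0$. ∎

### D. Proof of Corollary 3

**Sufficiency.** The codimension of a stratum is the rank of the rows vanishing on it. Its excess is their number minus their rank. The condition on three rows gives Assumption 2, and the condition on five rows gives $e(\sigma)\le1$ in codimension three. The stars are convex, so (9) yields $\gamma_1=\gamma_2=0$.

**Necessity for three rows.** If three rows are dependent, rescale them so that $\ell_3=\ell_1-\ell_2$. This changes neither $\mathcal Q$ nor $\mathcal Q_\Phi$. Choose $x_0\ne0$ with $\ell_1(x_0)=\ell_2(x_0)=0$, and a linear form $w$ with $w(x_0)=1$.

For $V\in\mathcal Q_\Phi$, the directional derivative $V'(x_0;v)$ is a linear form in $v$ plus a combination of the $|\ell_a(v)|$. Hence $V'(x_0;v)-V'(x_0;-v)$ is linear in $v$. For $V=w\max(0,\ell_1,\ell_2)\in\mathcal Q$, this difference equals $1$ when $(\ell_1(v),\ell_2(v))$ is any of $(1,0)$, $(0,1)$, $(1,1)$. So $V\notin\mathcal Q_\Phi$.

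**Necessity for five rows.** Now let any three rows be independent, and let $\ell_1,\dots,\ell_t$, $t\ge5$, have rank three. Regard them as forms $c_a^\top x$ on the quotient by their common kernel, identified with $\mathbb R^3$. Take a nonzero skew-symmetric $\Omega\in\mathbb R^{t\times t}$ with $\sum_b\Omega_{ab}\ell_b=0$ for all $a$. Such matrices, together with zero, form a space of dimension $\binom{t-3}2$. Put
$$\chi_{ab}=\operatorname{sgn}\det[c_1\ c_a\ c_b],\qquad G=\sum_{2\le a<b\le t}\Omega_{ab}\chi_{ab}|\ell_a\ell_b|.$$
Near the points $\pm c_1\times c_a$, we have $\operatorname{sgn}\ell_b=\pm\chi_{ab}$ for $b\ne1,a$. There, the terms of $G$ involving $\ell_a$ add up to
$$\pm|\ell_a|\sum_{b\ge2}\Omega_{ab}\ell_b=\mp\Omega_{a1}|\ell_a|\ell_1.$$
This vanishes on the plane $\ell_1=0$. Hence the quadratic pieces of $G$ on neighbouring sectors of that plane coincide, and $G$ restricts to a single quadratic form. Extend this form by orthogonal projection to a form $G_0$ on $\mathbb R^3$. Then
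$$V_\Omega=\begin{cases}G-G_0,&\ell_1\ge0,\\ 0,&\ell_1\le0,\end{cases} \tag{12}$$
pulled back to $\mathbb R^n$, belongs to $\mathcal Q$.

Some $\Omega_{ab}$ with $a,b\ge2$ is nonzero, since otherwise $\Omega_{a1}\ell_1=0$ for all $a\ge2$ and $\Omega=0$. Let $x$ be a point at which exactly the two rows $\ell_a,\ell_b$ vanish. For $V\in\mathcal Q$, let $\Delta_xV$ be the sum of the forms $V_i$ over the four regions containing $x$, each weighted by the sign of $\ell_a\ell_b$ on that region.

The space $\mathcal Q_\Phi$ is spanned by products of two functions among $x_1,\dots,x_n,|\ell_1|,\dots,|\ell_m|$. The map $\Delta_x$ sends $|\ell_a\ell_b|$ to $4\ell_a\ell_b$ and the other products to zero. So $\Delta_x=\Delta_{-x}$ on $\mathcal Q_\Phi$. But for $\ell_1(x)>0$,
$$\Delta_xV_\Omega=4\Omega_{ab}\chi_{ab}\ell_a\ell_b\ne0=\Delta_{-x}V_\Omega.$$
Thus $V_\Omega\notin\mathcal Q_\Phi$. ∎

### E. Proof of Theorem 2

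We construct a Hamiltonian system whose only continuous PWQ first integrals are the multiples of its energy, and then add weak damping.

**The energy.** Call two regions adjacent if their intersection has dimension $n-1$. Any two regions are joined by a chain of adjacent ones. Take $T\in\mathcal Q\setminus\mathcal W$. Since $T$ is not a single quadratic form, there are adjacent regions, say $\mathcal D_1$ and $\mathcal D_2$, with $T_1-T_2=hg$. Here $h,g$ are nonzero linear forms, and $h$ vanishes on $\mathcal D_1\cap\mathcal D_2$.

As $l=n/2\ge2$, we can choose coordinates $x=(\xi,\zeta)\in\mathbb R^l\times\mathbb R^l$ in which $h=\sum_a\xi_a$ and $g$ depends only on $\xi$. Put
$$J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad\{W,V\}=\nabla W^\top J\nabla V,\qquad Q_\mu=\tfrac12\sum_a\mu_a(\xi_a^2+\zeta_a^2),$$
and let $\alpha=(1,2,\dots,l)^\top$. We need two facts.

(a) The quadratic forms annihilated by $\{\cdot,Q_\alpha\}$ are exactly the $Q_\mu$. Indeed, with $z_a=\xi_a+\mathrm i\zeta_a$, the products $z_az_b$, $z_a\bar z_b$ and $\bar z_a\bar z_b$ form an eigenbasis. The eigenvalues are of the form $\pm\mathrm i(\alpha_a\pm\alpha_b)$, and vanish only for $z_a\bar z_a$.

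(b) No nonzero $Q_\mu$ vanishes on a hyperplane, because a hyperplane contains a nonzero point of each $(\xi_a,\zeta_a)$-plane.

Let $V=Q_\alpha+\varepsilon T$. We claim that, for all small $\varepsilon>0$,
$$W\in\mathcal Q\ \text{ and }\ \{W_i,V_i\}=0\text{ for all }i\quad\Longrightarrow\quad W\in\mathbb RV. \tag{13}$$
Suppose not, and fix an inner product on $\mathcal Q$. Along a sequence $\varepsilon\to0$, the solution space has dimension at least two. It thus contains a unit vector $W^\varepsilon$ orthogonal to $Q_\alpha$. Pass to a convergent subsequence. By (a) and (b), its limit is a single form $Q_\mu$, nonzero and orthogonal to $Q_\alpha$.

By continuity, $W_1^\varepsilon-W_2^\varepsilon=\varepsilon hg^\varepsilon$ for a linear form $g^\varepsilon$. Subtracting the equations for the two regions gives
$$\{hg^\varepsilon,V_1\}=\{hg,W_2^\varepsilon\}.$$
By (a) and (b), the map $g'\mapsto\{hg',Q_\alpha\}$ is injective on linear forms. Since $V_1\to Q_\alpha$, the $g^\varepsilon$ are bounded, and a limit point $g^0$ satisfies
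$$\{hg^0,Q_\alpha\}=\{hg,Q_\mu\}. \tag{14}$$
On the hyperplane $h=0$, this reads $g^0\,\alpha^\top\zeta=g\,\mu^\top\zeta$.

If $g$ is not a multiple of $h$, its restriction is a nonzero form in $\xi$. Unique factorisation then gives $\mu\in\mathbb R\alpha$. If $g=ch$ with $c\ne0$, then $g^0=c'h$, and (14) becomes $2c'h\,\alpha^\top\zeta=2ch\,\mu^\top\zeta$. Again $\mu\in\mathbb R\alpha$. This contradicts orthogonality and proves (13).

Fix $\varepsilon>0$ so small that (13) holds and all matrices $P_i$ of $V$ are positive definite. Note that $V\notin\mathcal W$. Define
$$A_i=2JP_i-\eta I.$$

**(T2.1).** The matrix identity follows from $J^\top=-J$. Along a Filippov solution, $\dot x=Jv-\eta x$ almost everywhere, where $v$ is a convex combination of the gradients $\nabla V_i(x)$ with $x\in\mathcal D_i$. The absolutely continuous function $V(x(t))-V_i(x(t))$ has zero derivative almost everywhere on its zero set. Hence, for almost all $t$, we have $\dot V=\nabla V_i^\top\dot x$ for every such $i$. Therefore
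$$\dot V=v^\top\dot x=-\eta v^\top x=-2\eta V.$$

**(T2.2).** Suppose that this fails along a sequence $\eta\to0$. Then there are unit vectors $W^\eta\in\mathcal W$ with $\{W^\eta,V\}\le2\eta W^\eta$ on every region. A limit point is a nonzero $W\in\mathcal W$ with $\{W,V\}\le0$ almost everywhere. On the other hand,
$$\int_{\mathbb R^n}\{W,V\}e^{-V}dx=-\int_{\mathbb R^n}\nabla W^\top J\nabla(e^{-V})\,dx=0.$$
For smooth compactly supported $W$, the last equality follows by integration by parts and skew-symmetry of $J$. It extends to our locally Lipschitz $W$ by cut-off and mollification, since $\nabla e^{-V}$ has Gaussian decay.

Thus $\{W_i,V_i\}=0$ for all $i$. By (13), $W$ is a nonzero multiple of $V$, contradicting $V\notin\mathcal W$. ∎

## VI. Examples

**Example 1 (switching planes).** Take $m\ge5$ planes in $\mathbb R^3$, any three with independent normals. By Corollary 2, (T1.6) misses exactly $\binom{m-3}2$ dimensions. By Theorem 1, no other continuity matrices do better.

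The function (12), with $t=m$, depends linearly on $\Omega$ and lies outside $\mathcal Q_\Phi$ for $\Omega\ne0$. Counting dimensions shows that the continuous PWQ functions are exactly
$$f(x)^\top\Phi f(x)+V_\Omega(x),\qquad\Omega=K\Psi K^\top.$$
Here the columns of $K$ are a basis of $\ker C^\top$, $\Phi$ is a free symmetric matrix, and $\Psi$ is a free skew-symmetric matrix of order $m-3$. One additional matrix variable thus restores the equivalence.

**Example 2 (switching by a maximum).** Let the mode be the index of the largest of $z_0=0,z_1,\dots,z_m$, where $z=Cx$. This is a simplicial partition with tent functions $\max_qz_q-z_p$, $p=0,\dots,m$. Let $C$ be generic of rank $n\ge3$.

Each $U_p$ is the complement of a pointed convex cone. On the unit sphere, these cones and their pairwise intersections are empty or contractible. Alexander duality therefore gives $\mathrm H^1(U_p)=0$ and $b_{pq}\le1$ for all $p,q$. By Corollary 1, for $n\ge4$ every continuous PWQ function is a quadratic form in $x$ and $\max_qz_q$, however large $m$ is.

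For $n=3$, switch by the largest of the six forms $\pm x_1,\pm x_2,\pm x_3$. Subtracting one form from the others gives a generic $C$ with $m=5$, so (9) bounds the loss by one dimension. This bound is attained by
$$V(x)=\frac{x_1x_2x_3}{\|x\|_\infty},\qquad V(0)=0.$$
This function is continuous, quadratic on each region, and odd in each coordinate. No nonzero quadratic form in $x$ and $\|x\|_\infty$ has that symmetry.

**Example 3 (one output too many).** Let $n\ge3$ and $t\ge2$. Divide the $(x_1,x_2)$-plane into $2t$ equal sectors. Let $g_0$ be linear on each sector, with alternating values $\pm1$ at the unit vectors of the rays. Put
$$g=g_0(x_1,x_2)+\sum_{a=3}^{n-1}|x_a|.$$
The sectors and the signs of $x_3,\dots,x_{n-1}$ and $x_n-g$ define a simplicial partition of $\mathbb R^n$. Interconnect it with a switch on the sign of $x_n$, so that $m=n+1$. No extremal ray of the first partition lies in $x_n=0$, and hence $C=[I\ \ e_n]^\top$ is generic.

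The set $\{g<x_n<0\}$ is of the form $U_p\cap U_q$ and has $t$ components. Corollary 1 gives $\gamma_1\ge t-1$, and $\gamma_2=0$ because every excess is at most one. Thus a single extra output can make the loss in (T1.6) arbitrarily large in every dimension $n\ge3$, for any choice of continuity matrices. The parametrisation (T1.5) loses nothing.

## VII. Conclusion

The equivalence of continuity conditions in [1] has been extended to output matrices without full row rank, with an exact formula for the functions missed by the standard parametrisation. For partitions of $\mathbb R^m$ with convex stars, nothing is missed for generic outputs of rank at least four, and this threshold is sharp. For generic interconnections of such rank, splitting the parameters over connected components restores the equivalence. When functions are missed on a partition of the whole state space, some stable systems lose their certificate, possibly after one state is appended. Apart from the orthant case, partitions violating Assumption 2 are not classified here.

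## References

[1] M. J. Erlandsen, T. J. Meijer, W. P. M. H. Heemels, and S. J. A. M. van den Eijnden, "Continuity conditions for piecewise quadratic functions on simplicial conic partitions are equivalent," arXiv:2504.15914, 2025.

[2] M. Johansson and A. Rantzer, "Computation of piecewise quadratic Lyapunov functions for hybrid systems," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[3] D. Dai, T. Hu, A. R. Teel, and L. Zaccarian, "Piecewise-quadratic Lyapunov functions for systems with deadzones or saturations," *Syst. Control Lett.*, vol. 58, 2009.

[4] M. K. Camlibel, J.-S. Pang, and J. Shen, "Lyapunov stability of complementarity and extended systems," *SIAM J. Optim.*, vol. 17, 2006.

[5] L. J. Billera, "The algebra of continuous piecewise polynomials," *Adv. Math.*, vol. 76, 1989.

[6] C. Checa, M. DiPasquale, P. Mazón, T. T. Nguyễn, L. Sega, P. Udanshive, A. Van Tuyl, and N. Villamizar, "Trivariate splines on fans of hyperplane arrangements and Koszul homology," arXiv:2606.18298, 2026.

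[7] L. J. Billera, "Homology of smooth splines: Generic triangulations and a conjecture of Strang," *Trans. Amer. Math. Soc.*, vol. 310, 1988.

[8] S. Yuzvinsky, "Modules of splines on polyhedral complexes," *Math. Z.*, vol. 210, 1992.

[9] P. Schenzel, "On the number of faces of simplicial complexes and the purity of Frobenius," *Math. Z.*, vol. 178, 1981.

[10] A. Hatcher, *Algebraic Topology*. Cambridge University Press, 2002.

[11] M. C. McCord, "Singular homology groups and homotopy groups of finite topological spaces," *Duke Math. J.*, vol. 33, 1966.

[12] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.
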